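\documentclass[final,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\lowd}{\underline{\Theta}}
\newcommand{\upd}{\overline{\Theta}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
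\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Typicality for measures with fractal strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a probability measure $\rho$ on $\Rr^d$ \emph{quasi-stratified} if, at almost every point, its lower and upper densities are positive and finite for one of finitely many real exponents, and if the logarithms of these densities are integrable. Stratified measures of finite entropy are examples, and so are the natural measures of self-similar sets that satisfy the open set condition. We prove an asymptotic equipartition theorem for every memoryless source in this class: the least Hausdorff volume of a set of $\rho^{\otimes n}$-probability at least $1-\epsilon$ is $\e^{nh(\rho)+o(n)}$, where $h(\rho)$ does not depend on $\epsilon\in(0,1)$. On the real line, $h(\rho)$ is at least the generalized entropy of $\rho$, with equality if and only if $\rho$ is a discrete-continuous mixture. Still on the line, we obtain a single-letter formula for $h(\rho)$ when the singular continuous part of $\rho$ has a density with respect to one of the self-similar measures above. This determines the exponential growth rate of $\Haus^{ns}(K^n)$ for every self-similar set $K\subset\Rr$ of dimension $0<s<1$ with the open set condition. The results on the line rest on an asymptotically sharp diametric inequality for products of Radon measures on $\Rr$. Finally, in any dimension, we show that the lower densities of a quasi-stratified source obey equipartition with the same exponent $h(\rho)$ only if every stratum has integer dimension and $\rho$ is flat in probability.
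\end{abstract}

\begin{IEEEkeywords}
asymptotic equipartition property, generalized entropy, stratified measures, Hausdorff measure, self-similar sets, diametric inequalities, tangent measures, dimensional entropy
\end{IEEEkeywords}

\section{Introduction}

Let $\rho$ be a probability measure on $\Rr^d$ that has a density with respect to a $\sigma$-finite measure $\mu$, and suppose that its generalized entropy \cite{Csiszar}
\begin{equation}
H_\mu(\rho)=-\int\ln\frac{\mathrm d\rho}{\mathrm d\mu}\dd\rho
\end{equation}
is finite. By the asymptotic equipartition property (AEP), the least $\mu^{\otimes n}$-measure of a set of $\rho^{\otimes n}$-probability at least $1-\epsilon$ is $\e^{nH_\mu(\rho)+o(n)}$. This becomes a statement about Euclidean geometry when $\mu^{\otimes n}$ is a Hausdorff measure. Such is the case for the counting measure, for the Lebesgue measure and, as Koliander, Pichler, Riegler, and Hlawatsch showed \cite{Koliander}, for the Hausdorff measure on a suitable rectifiable set.

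Vigneaux \cite{Vigneaux} carried this interpretation over to \emph{stratified measures}, the convex combinations of rectifiable measures of different dimensions. Their typical realizations lie on products of rectifiable sets, and $H_\mu(\rho)$ is the growth rate of the Hausdorff volume they occupy there. This gives an intrinsic meaning to R\'enyi's entropy of a discrete-continuous mixture \cite{Renyi}, and it exhibits the fractional information dimension of such a mixture as an average of integer dimensions.

A fractional dimension may also come from a fractal. Let $\sigma$ be the natural measure on the middle-third Cantor set $K$, whose dimension is $s=\ln2/\ln3$. It is a multiple of $\Haus^s|_K$, but the classical AEP does not determine the $ns$-dimensional volume of its typical sets, because Hausdorff measures are not multiplicative on unrectifiable sets \cite{BesicovitchMoran}. Although $\Haus^s(K)$ can be computed for many Cantor sets on the line \cite{Marion,AyerStrichartz}, for their Cartesian powers we know only of bounds; see \cite{DengRaoWen} for the square of the middle-third set and \cite{GuoJones} for other small powers. In information theory, fractal sources have been studied through their dimension \cite{KawabataDembo,WuVerdu} and through bounds on their rate-distortion function \cite{Riegler}. Two questions arise. Is there still an entropy that measures the volume of their typical sets? And to what extent do the conclusions of \cite{Vigneaux} characterize stratified measures?

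We study both questions for \emph{quasi-stratified} measures (Definition~\ref{def:quasi}). These are carried by finitely many sets $E_i$, on each of which $\rho(B(x,r))$ is comparable to $r^{s_i}$ as $r\to0$. The exponents $s_i$ are real, and the comparison constants may depend on $x$ provided their logarithms are integrable. As in \cite{Vigneaux}, each stratum $E_{y_1}\times\cdots\times E_{y_n}$ is measured with the Hausdorff measure of dimension $s_{y_1}+\cdots+s_{y_n}$. We write $\mu^{(n)}$ for the sum of these measures and $\mu$ for $\mu^{(1)}$.

Theorem~\ref{thm:AEP} answers the first question. For every quasi-stratified $\rho$ there is a real number $h(\rho)$ such that
\begin{equation}\label{eq:intro-AEP}
-\frac1n\ln\frac{\mathrm d\rho^{\otimes n}}{\mathrm d\mu^{(n)}}(X_1,\dots,X_n)\longrightarrow h(\rho)\quad\text{in }L^1,
\end{equation}
where the $X_j$ are independent with law $\rho$. The logarithm in \eqref{eq:intro-AEP} is not a sum of independent terms. It is obtained by solving an isodiametric problem at each scale and then maximizing over small scales common to all $n$ letters. The first operation is superadditive and the second is subadditive, so we replace the usual additivity arguments by a subsampling inequality.

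On the real line the second question has an exact answer within this class (Theorem~\ref{thm:converse-line}):
\begin{equation}
h(\rho)\geq H_\mu(\rho),\quad\text{with equality if and only if $\rho$ is a discrete-continuous mixture.}
\end{equation}
We can also compute the new entropy. Let $K\subset\Rr$ be self-similar, with the open set condition, dimension $0<s<1$ and natural measure $\sigma$. Then
\begin{equation}\label{eq:intro-formula}
h(\sigma)=\lim_{n\to\infty}\frac1n\ln\Haus^{ns}(K^n)
=\inf_\alpha\left\{D(\alpha\|\sigma)+\frac s2\ln\frac{\pi\e\,W(\alpha)}{2s}\right\}.
\end{equation}
Here $\alpha$ runs over the probability measures with finite Kullback--Leibler divergence $D(\alpha\|\sigma)$, and $W(\alpha)$ is the largest value of $\Ex|Y-Y'|^2$ when $Y$ and $Y'$ both have law $\alpha$. Theorem~\ref{thm:self-similar} extends \eqref{eq:intro-formula} to mixtures with discrete and absolutely continuous parts.

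These results on the line follow from a diametric inequality (Theorem~\ref{thm:diametric}). It says that, for a power of any Radon measure on $\Rr$, strongly typical sets realize the best exponential trade-off between measure and squared diameter. Exact diametric theorems are known for particular alphabets, beginning with Kleitman's theorem for the binary cube \cite{Kleitman}; see also \cite{AhlswedeCaiZhang,AhlswedeKhachatrian}. Our proof couples two random points one coordinate at a time, a method that goes back to Knothe \cite{Knothe}, Marton \cite{Marton}, and Talagrand \cite{Talagrand}. That method produces a bound involving two different one-letter laws. The new step is an uncrossing argument that reduces it to a single law and makes it sharp.

In higher dimensions we compare the density in \eqref{eq:intro-AEP} with the lower density of $\rho^{\otimes n}$ computed from small balls. Let $D_n\geq0$ be the logarithm of their ratio. The theorems of Marstrand \cite{Marstrand} and Preiss \cite{Preiss} imply that $D_1=0$ only for stratified measures; compare the theorem of Saint Raymond and Tricot on packing measures \cite{SRT}. Theorem~\ref{thm:balls} is an asymptotic counterpart. A quasi-stratified measure is stratified if and only if $D_n\to0$ in probability. Moreover, $D_n$ grows linearly unless all the $s_i$ are integers and the blow-ups of $\rho$ become flat in probability. Flatness cannot be improved to rectifiability here: we give an unrectifiable source for which $D_n$ is bounded.

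\subsection*{Organization of the paper}

Section~\ref{sec:prelim} defines quasi-stratified measures and expresses the density of $\rho^{\otimes n}$ in terms of tangent measures. Section~\ref{sec:AEP} proves the equipartition theorem, with one lemma deferred to the Appendix. Section~\ref{sec:line} treats the real line. Section~\ref{sec:balls} concerns small balls and a version of R\'enyi's dimensional entropy.

\subsection*{Notation}

All measures are Borel, $B(x,r)$ is a closed Euclidean ball, and $\lambda$ is the Lebesgue measure on $\Rr$. Boldface denotes $n$-tuples, and $\V X=(X_1,\dots,X_n)$ has law $\rho^{\otimes n}$. We set $H_\nu(\alpha)=-\infty$ if $\alpha$ is not absolutely continuous with respect to $\nu$. \emph{Finite entropy} means that the logarithm of the density is integrable, and $H_\#$ is the discrete entropy.

The Hausdorff measure $\Haus^s$ is built from the gauge
\[
\zeta_s(A)=w_s\Big(\frac{\diam A}2\Big)^s,\qquad w_s=\frac{\pi^{s/2}}{\Gamma(1+s/2)},
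\]
with $\zeta_0=1$. We often use the identities
\begin{equation}\label{eq:gauss}
\int\e^{-\pi|z-y|^2}\dd\nu(y)=\int_0^\infty\nu(B(z,t))\,2\pi t\,\e^{-\pi t^2}\dd t,
\qquad
\int_0^\infty w_st^s\,2\pi t\,\e^{-\pi t^2}\dd t=1,
\end{equation}
and
\begin{equation}\label{eq:kappa}
\max_{t\geq0}\,w_st^s\e^{-\pi t^2}=\frac1{\kappa_s},\qquad
\kappa_s=\Gamma(1+s/2)\Big(\frac{2\e}s\Big)^{s/2},\quad\kappa_0=1.
\end{equation}
The maximum is attained at $t^2=s/2\pi$, and Stirling's formula gives $\ln\kappa_s=O(\ln(2+s))$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quasi-stratified measures}

For a finite measure $\xi$ on a Euclidean space and $s\geq0$, let $\lowd_s(\xi,x)$ and $\upd_s(\xi,x)$ be the lower and upper limits of $\xi(B(x,r))/(w_sr^s)$ as $r\to0$.

\begin{definition}\label{def:quasi}
A probability measure $\rho$ on $\Rr^d$ is \emph{quasi-stratified} if there are real numbers $0\leq s_1<\dots<s_k\leq d$ with the following properties.
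\begin{enumerate}
\item The disjoint sets $E_i=\{x:0<\lowd_{s_i}(\rho,x)\leq\upd_{s_i}(\rho,x)<\infty\}$ have positive masses $q_i=\rho(E_i)$ that add up to one.
\item Writing $s(x)=s_i$ on $E_i$, the function $L(x)=\max\{|\ln\lowd_{s(x)}(\rho,x)|,\,|\ln\upd_{s(x)}(\rho,x)|\}$ is $\rho$-integrable.
\end{enumerate}
\end{definition}

For a stratified measure the two densities agree almost everywhere with the Radon--Nikodym derivative. Hence every stratified measure of finite entropy is quasi-stratified. So is every measure of finite entropy with respect to an Ahlfors regular measure, by the Lebesgue--Besicovitch differentiation theorem.

Conversely, the theorems of Marstrand and Preiss \cite{Marstrand,Preiss} say that if a nonzero finite measure has a positive and finite $s$-density almost everywhere, then $s$ is an integer and the measure is $s$-rectifiable. Applying this to each $\rho|_{E_i}$, we see that $\rho$ is stratified as soon as its lower and upper densities agree almost everywhere.

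From now on $\rho$ is quasi-stratified. For $\V y\in\{1,\dots,k\}^n$, consider the stratum $\Sigma_{\V y}=E_{y_1}\times\cdots\times E_{y_n}$. For $\V x\in\Sigma_{\V y}$ put $s(\V x)=s_{\V y}=\sum_js_{y_j}$. A ball of radius $r$ lies between the products of balls of radii $r/\sqrt n$ and $r$, so $\rho^{\otimes n}$ has positive and finite $s_{\V y}$-densities at every point of $\Sigma_{\V y}$. By the standard comparison between densities and Hausdorff measure \cite[Thm.~6.9]{Mattila}, the measure $\Haus^{s_{\V y}}|_{\Sigma_{\V y}}$ is $\sigma$-finite and has the same null sets as $\rho^{\otimes n}|_{\Sigma_{\V y}}$. We define
\begin{equation}
\mu^{(n)}=\sum_{\V y}\Haus^{s_{\V y}}|_{\Sigma_{\V y}},\qquad
f_n=\frac{\mathrm d\rho^{\otimes n}}{\mathrm d\mu^{(n)}},\qquad \mu=\mu^{(1)},\quad f=f_1 .
\end{equation}
If $\rho$ is stratified, the product formula for Hausdorff measures on rectifiable carriers \cite{Koliander,Vigneaux} gives $f_n(\V x)=\prod_jf(x_j)$ almost everywhere.

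\subsection{Tangent measures}

The \emph{blow-up} of $\rho$ at $x$ and scale $r$ is the measure $\rho_{x,r}(A)=r^{-s(x)}\rho(x+rA)$. Let $\Tan(\V x)$ be the set of tuples $\bnu=(\nu_1,\dots,\nu_n)$ such that $\rho_{x_j,r_l}\to\nu_j$ vaguely, for all $j$, along a \emph{common} sequence $r_l\to0$. We also write $\bnu$ for the product measure $\nu_1\otimes\cdots\otimes\nu_n$, and $\bnu_J$ for the subtuple indexed by $J$.

The upper densities are finite, so every sequence of scales tending to zero has a subsequence along which all $n$ blow-ups converge. In particular, $\Tan(\V x_J)$ consists exactly of the subtuples $\bnu_J$ with $\bnu\in\Tan(\V x)$. The set $\Tan(\V x)$ is also invariant under a common change of scale.

Let $\Reg(s,L)$ be the class of measures $\nu$ on $\Rr^d$ such that $0\in\supp\nu$ and
\begin{equation}\label{eq:regular}
\e^{-L}w_sr^s\leq\nu(B(z,r))\leq\e^Lw_sr^s\qquad(z\in\supp\nu,\ r>0).
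\end{equation}
The next lemma is standard; cf.\ \cite[Lem.~14.7]{Mattila}.

\begin{lemma}\label{lem:tangent}
\begin{enumerate}
\item Let $F$ be a Borel set. For $\rho$-almost every $x\in F$, if $\rho_{x,r_l}\to\nu$ with $r_l\to0$, then every $z\in\supp\nu$ is a limit of points $(x_l-x)/r_l$ with $x_l\in F$.
\item For $\rho$-almost every $x$, one has $\Tan(x)\subset\Reg(s(x),L(x))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At a $\rho$-density point $x$ of $F$, we have $\rho(B(x,Mr)\setminus F)=o(r^{s(x)})$ for every $M$. If $U$ is a bounded neighborhood of $z\in\supp\nu$, then $\rho(x+r_lU)$ is at least a positive multiple of $r_l^{s(x)}$ for large $l$. Hence $x+r_lU$ eventually meets $F$, which proves the first claim.

For the second, apply the first to the countably many sets
\[
F=\{x\in E_i:\ aw_{s_i}r^{s_i}\leq\rho(B(x,r))\leq bw_{s_i}r^{s_i}\text{ for all }r\leq\delta\},
\]
with $a,b,\delta$ rational, and pass to the limit in the inequalities at the points $x_l$. The origin belongs to the support because the lower density at $x$ is positive.
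\end{IEEEproof}

\subsection{The density of the product}

For a tuple $\bnu$ of Radon measures, define
\begin{equation}
\Phi^*(\bnu)=\sup_A\Big\{\ln\bnu(A)-\frac\pi4(\diam A)^2\Big\},
\end{equation}
where $A$ runs over the nonempty compact sets. Let $\Phi(\bnu)$ be the same supremum restricted to sets that contain the origin. Both are zero for the empty tuple.

Taking products of sets shows that $\Phi$ and $\Phi^*$ are superadditive under concatenation. Moreover, $\Phi^*$ is lower semicontinuous for vague convergence, as one sees by replacing $A$ with its closed $\eta$-neighborhood $A_\eta$ and letting $\eta\to0$.

\begin{proposition}\label{prop:density}
For $\rho^{\otimes n}$-almost every $\V x$, with $s=s(\V x)$,
\begin{equation}\label{eq:isodiam-tangent}
\bnu(A)\leq f_n(\V x)\,\zeta_s(A)\quad\text{for all $\bnu\in\Tan(\V x)$ and all compact $A$,}
\end{equation}
and
\begin{equation}\label{eq:density}
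\ln f_n(\V x)-\ln\kappa_s=\sup_{\bnu\in\Tan(\V x)}\Phi(\bnu)=\sup_{\bnu\in\Tan(\V x)}\Phi^*(\bnu).
\end{equation}
\end{proposition}
\begin{IEEEproof}
If $s=0$, then $\V x$ is an atom and the only tangent product is $f_n(\V x)\delta_0$, so both claims hold. We therefore work on a stratum with $s>0$. Put $\xi=\rho^{\otimes n}$ and, for $M\in\{0,1,2,\dots\}$,
\[
c_M(\V x)=\lim_{\delta\to0}\ \sup\Big\{\frac{\xi(A)}{\zeta_s(A)}:\ A\text{ compact},\ 0<\diam A<\delta,\ \dist(\V x,A)\leq M\diam A\Big\}.
\]
We first show that $c_M=f_n$ almost everywhere.

Let $F$ be a Borel subset of the stratum with $\Haus^s(F)<\infty$. The convex density theorem \cite[Thm.~2.3]{Falconer} states that $c_0$, computed for $\Haus^s|_F$ instead of $\xi$, equals one almost everywhere on $F$. By differentiation, at almost every $\V x\in F$ the total variation of $\xi-f_n(\V x)\Haus^s|_F$ on $B(\V x,r)$ is $o(r^s)$. Thus $c_0=f_n$ almost everywhere.

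For rational $a,\delta>0$, let $F_{a,\delta}$ be the set of points such that every compact $A$ containing the point, with $0<\diam A<\delta$, satisfies $\xi(A)\leq a\zeta_s(A)$. This set is closed. Almost every $\V x$ with $c_0(\V x)<a$ is a $\xi$-density point of some $F_{a,\delta}$. A small set $A$ competing in $c_M(\V x)$ either meets $F_{a,\delta}$ or lies in $B(\V x,(M+1)\diam A)\setminus F_{a,\delta}$. In the first case $\xi(A)\leq a\zeta_s(A)$, and in the second $\xi(A)=o(\zeta_s(A))$. Hence $c_M(\V x)\leq a$, and so $c_M=c_0$ almost everywhere.

Now let $\bnu$ be a tangent tuple along $(r_l)$ and let $A$ be compact. The sets $\V x+r_lA_\eta$ compete in $c_M(\V x)$ for a suitable $M$. Therefore
\[
\bnu(A)\leq\liminf_l\,r_l^{-s}\xi(\V x+r_lA_\eta)\leq f_n(\V x)\,\zeta_s(A_\eta).
\]
Letting $\eta\to0$ gives \eqref{eq:isodiam-tangent}. By \eqref{eq:kappa}, it follows that $\Phi(\bnu)\leq\Phi^*(\bnu)\leq\ln f_n(\V x)-\ln\kappa_s$.

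For the reverse inequality, choose compact sets $A_l\ni\V x$ with diameters tending to zero and $\xi(A_l)/\zeta_s(A_l)\to f_n(\V x)$. Put $t=\sqrt{s/2\pi}$ and $r_l=\diam A_l/(2t)$. Along a subsequence, the blow-ups converge to some $\bnu$, and $(A_l-\V x)/r_l$ converges in the Hausdorff metric to a compact set $A\ni0$ of diameter $2t$. Then $\bnu(A)\geq f_n(\V x)w_st^s$, so $\Phi(\bnu)\geq\ln f_n(\V x)-\ln\kappa_s$.
\end{IEEEproof}

The identity $f=c_0$ also gives $\upd_{s(x)}(\rho,x)\leq f(x)\leq2^d\,\upd_{s(x)}(\rho,x)$. In particular, $H_\mu(\rho)$ is finite.

\section{Asymptotic equipartition}\label{sec:AEP}

\subsection{Removing letters}

In this subsection $C$ denotes constants that depend only on $d$.

\begin{lemma}\label{lem:estimates}
Let $\nu_j\in\Reg(t_j,L_j)$ with $0\leq t_j\leq d$, for $j=1,\dots,n$. Put $\Lambda_J=\sum_{j\in J}(1+L_j)$ and $\Lambda=\Lambda_{\{1,\dots,n\}}$. Then $|\Phi(\bnu)|\leq C\Lambda$, and the supremum defining $\Phi(\bnu)$ may be restricted to sets with $(\diam A)^2\leq C\Lambda$. Moreover, for every $J$, every $R>0$ and every $0<\theta\leq1$,
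\begin{align}
\ln\bnu_J(B(0,R))&\leq\pi\theta R^2+C\Lambda_J\ln(\e/\theta),\label{eq:ball}\\
|\Phi(\bnu)-\Phi(\bnu_{J^c})|&\leq C\theta\Lambda+C\Lambda_J\ln(\e/\theta).\label{eq:removal}
\end{align}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:gauss} and \eqref{eq:regular}, $\int\e^{-\pi\theta|z|^2}\dd\nu_j(z)\leq\e^{L_j}\theta^{-t_j/2}$. Markov's inequality gives \eqref{eq:ball}.

The product of the unit balls shows that $\Phi(\bnu)\geq-C\Lambda$. A set $A\ni0$ of diameter $\Delta$ lies in $B(0,\Delta)$, so \eqref{eq:ball} with $\theta=1/8$ yields
\[
\ln\bnu(A)-\frac\pi4\Delta^2\leq C\Lambda-\frac\pi8\Delta^2.
\]
This proves the first two assertions.

Superadditivity gives $\Phi(\bnu)\geq\Phi(\bnu_{J^c})-C\Lambda_J$. For the other direction, let $A'$ be the projection of $A$ to the coordinates in $J^c$. It contains the origin, its diameter is at most $\Delta$, and $\bnu(A)\leq\bnu_{J^c}(A')\,\bnu_J(B(0,\Delta))$. We conclude by \eqref{eq:ball}, since we may assume $\Delta^2\leq C\Lambda$.
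\end{IEEEproof}

\subsection{Subsampling}

Superadditivity bounds $\Phi$ on a long block from below. The following lemma bounds it from above, uniformly in the measures involved. It is proved in the Appendix.

\begin{lemma}\label{lem:subsampling}
Given $L\geq0$ and $\epsilon>0$, there is an $n_0$ with the following property. If $N\geq n\geq n_0$ and $\nu_1,\dots,\nu_N\in\bigcup_{0\leq s\leq d}\Reg(s,L)$, then
\begin{equation}
\frac{\Phi(\bnu)}N\leq\binom Nn^{-1}\sum_{|J|=n}\frac{\Phi(\bnu_J)}n+\epsilon.
\end{equation}
\end{lemma}

This direction is the useful one, because a scale that is favorable to a long block is available to all of its sub-blocks.

\subsection{The volume of typical sets}

\begin{theorem}\label{thm:AEP}
Let $\rho$ be a quasi-stratified measure on $\Rr^d$. There is a real number $h(\rho)$ such that $-\frac1n\ln f_n(\V X)\to h(\rho)$ in $L^1$. Consequently, for all $\delta>0$ and $0<\epsilon<1$:
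\begin{enumerate}
\item the set $T^{(n)}_\delta$ of those $\V x$ with $|{-\frac1n}\ln f_n(\V x)-h(\rho)|\leq\delta$ and $|\frac1ns(\V x)-\sum_iq_is_i|\leq\delta$ has probability tending to one, and $\mu^{(n)}(T^{(n)}_\delta)\leq\e^{n(h(\rho)+\delta)}$;
\item for large $n$, every Borel set $T$ with $\rho^{\otimes n}(T)\geq1-\epsilon$ satisfies $\mu^{(n)}(T)\geq\frac{1-\epsilon}2\,\e^{n(h(\rho)-\delta)}$.
\end{enumerate}
If $\rho$ is stratified, then $h(\rho)=H_\mu(\rho)$.
\end{theorem}
\begin{IEEEproof}
Put $F_n(\V x)=\sup_{\bnu\in\Tan(\V x)}\Phi(\bnu)$. By Proposition~\ref{prop:density}, this function agrees almost everywhere with $\ln f_n-\ln\kappa_{s(\V x)}$. Since $\ln\kappa_{s(\V x)}=O(\ln n)$, it suffices to prove that $F_n/n$ converges in $L^1$ to a constant.

Fix $L\geq0$. Define $F_n^L$ in the same way as $F_n$, after replacing $\nu_j$ by $\delta_0$ whenever $L(x_j)>L$. This amounts to deleting those letters. Thus $F^L_n$ is a symmetric function, measurable up to null sets, and $F^L_n/n$ is bounded uniformly in $n$. By Lemma~\ref{lem:tangent} and \eqref{eq:removal},
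\[
\frac1n\Ex|F_n-F^L_n|\leq C\theta\,\Ex(1+L(X_1))+C\ln(\e/\theta)\,\Ex\big[(1+L(X_1))\mathbf 1_{\{L(X_1)>L\}}\big].
\]
The right side does not depend on $n$. It is arbitrarily small if we take first $\theta$ small and then $L$ large. So it is enough to treat $F^L_n/n$ for a fixed $L$.

If $\bnu\in\Tan(\V x)$, then $\bnu_J\in\Tan(\V x_J)$. Lemma~\ref{lem:subsampling} therefore gives, for $N\geq n\geq n_0(L,\eta)$ and almost every $\V x\in(\Rr^d)^N$,
\begin{equation}\label{eq:U}
\frac{F^L_N(\V x)}N\leq\binom Nn^{-1}\sum_{|J|=n}\frac{F^L_n(\V x_J)}n+\eta.
\end{equation}
Write $a_n=\Ex F^L_n/n$. Taking expectations, we obtain $a_N\leq a_n+\eta$, so $(a_n)$ has a limit $a$. The average in \eqref{eq:U} is a $U$-statistic with a bounded kernel. Its variance tends to zero as $N\to\infty$, because almost all pairs of index sets are disjoint. Hence
\[
\limsup_N\Ex(F^L_N/N-a)^+\leq|a_n-a|+\eta.
\]
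The right side can be made arbitrarily small. Since the means converge to $a$ as well, $F^L_N/N\to a$ in $L^1$.

The two volume estimates follow by integrating $1/f_n$ against $\rho^{\otimes n}$ over $T^{(n)}_\delta$ and over $T\cap T^{(n)}_\delta$. The condition on $s(\V x)$ holds with probability tending to one by the law of large numbers. In the stratified case $f_n$ is a product, so $h(\rho)=H_\mu(\rho)$.
\end{IEEEproof}

\section{Sources on the real line}\label{sec:line}

\subsection{A diametric inequality}

Let $\alpha$ and $\beta$ be compactly supported probability measures on $\Rr$, with quantile functions $Q_\alpha$ and $Q_\beta$. Set
\begin{equation}
W(\alpha,\beta)=\int_0^1\big(Q_\alpha(u)-Q_\beta(1-u)\big)^2\dd u,\qquad W(\alpha)=W(\alpha,\alpha).
\end{equation}
A subset of the plane is \emph{decreasing} if $(y_1-y_2)(y_1'-y_2')\leq0$ for any two of its points $(y_1,y_1')$ and $(y_2,y_2')$. A pair of random variables is \emph{antitone} if it takes its values in a decreasing set almost surely. We use two classical facts. An antitone pair with marginals $\alpha,\beta$ has the law of $(Q_\alpha(U),Q_\beta(1-U))$, with $U$ uniform on $(0,1)$. Among all pairs $(Y,Y')$ with these marginals, it maximizes $\Ex|Y-Y'|^2$.

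For a nonzero Radon measure $\nu$ on $\Rr$, define
\begin{equation}
\Psi(\nu)=\sup_\alpha\Big\{H_\nu(\alpha)-\frac\pi4W(\alpha)\Big\},
\end{equation}
where $\alpha$ runs over the compactly supported probability measures.

\begin{lemma}[Uncrossing]\label{lem:uncrossing}
For all compactly supported probability measures $\alpha$ and $\beta$ on $\Rr$,
\[
\frac{H_\nu(\alpha)+H_\nu(\beta)}2-\frac\pi4W(\alpha,\beta)\leq\Psi(\nu).
\]
\end{lemma}
\begin{IEEEproof}
We may assume that both entropies are finite and, after restricting $\nu$, that $\nu$ has compact support. Write $\nu=\tau_*\lambda$, where $\tau$ is a nondecreasing function on the interval $(0,\nu(\Rr))$. Let $\tilde\alpha$ have the Lebesgue density $(\mathrm d\alpha/\mathrm d\nu)\circ\tau$ on this interval. Then $\tau_*\tilde\alpha=\alpha$ and $H_\lambda(\tilde\alpha)=H_\nu(\alpha)$. Define $\tilde\beta$ likewise. The purpose of this lifting is to remove atoms.

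Let $(Y,Y')$ be antitone with marginals $\tilde\alpha$ and $\tilde\beta$. By continuity, there is a point $a$ such that $\tilde\alpha((-\infty,a))+\tilde\beta((-\infty,a))=1$. The quantile representation shows that $Y$ and $Y'$ lie on opposite sides of $a$ almost surely. Let $T$ be the indicator of $\{Y<a\}$. Toss an independent fair coin $S$, and let $(Z,Z')$ be $(Y,Y')$ or $(Y',Y)$ according to the outcome.

Conditionally on $T$, the pair $(Y,Y')$ lies in a decreasing subset of one of the quadrants $\{y<a<y'\}$ and $\{y'<a<y\}$. The union of this subset with its reflection in the diagonal is again decreasing. Hence, given $T$, the pair $(\tau(Z),\tau(Z'))$ is antitone and its two marginals are the same law $\gamma_T$. Since $(\tau(Y),\tau(Y'))$ is antitone too,
\begin{equation}\label{eq:uncross-cost}
W(\alpha,\beta)=\Ex|\tau(Z)-\tau(Z')|^2=\Ex\,W(\gamma_T).
\end{equation}

Given $Z$, each of the bits $S$ and $T$ determines the other, so $H_\#(S|Z)=H_\#(T|Z)$. For the conditional differential entropies of $Z$ this gives
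\[
H_\lambda(Z|T)-H_\lambda(Z|S)=I(Z;S)-I(Z;T)=\ln2-H_\#(T)\geq0.
\]
Finally, the data processing inequality gives $H_\lambda(\tilde\gamma)\leq H_\nu(\tau_*\tilde\gamma)$ for every law $\tilde\gamma$ on the interval. Therefore
\[
\frac{H_\nu(\alpha)+H_\nu(\beta)}2=H_\lambda(Z|S)\leq H_\lambda(Z|T)\leq\Ex\,H_\nu(\gamma_T).
\]
Together with \eqref{eq:uncross-cost}, this bounds the expression in the statement by $\Ex[H_\nu(\gamma_T)-\frac\pi4W(\gamma_T)]\leq\Psi(\nu)$.
\end{IEEEproof}

\begin{theorem}[Diametric inequality]\label{thm:diametric}
For nonzero Radon measures $\nu_1,\dots,\nu_n$ on $\Rr$ and every compact set $A\subset\Rr^n$,
\begin{equation}\label{eq:diametric}
\ln(\nu_1\otimes\cdots\otimes\nu_n)(A)\leq\frac\pi4(\diam A)^2+\sum_{j=1}^n\Psi(\nu_j).
\end{equation}
The inequality is asymptotically sharp: if $\nu^{\times n}$ denotes $n$ copies of $\nu$, then $\frac1n\Phi^*(\nu^{\times n})\to\Psi(\nu)$.
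\end{theorem}
\begin{IEEEproof}
Assume that $\bnu(A)>0$, and let $\xi=\bnu|_A/\bnu(A)$. We construct two random points $\V Y$ and $\V Y'$ from independent uniform variables $U_1,\dots,U_n$. Suppose their first $j-1$ coordinates are defined. Let $\alpha_j$ be the conditional law, under $\xi$, of the $j$th coordinate given that the preceding ones are $Y_1,\dots,Y_{j-1}$. Define $\alpha_j'$ in the same way from $\V Y'$, and put
\[
Y_j=Q_{\alpha_j}(U_j),\qquad Y_j'=Q_{\alpha_j'}(1-U_j).
\]
Both points have law $\xi$, so
\[
(\diam A)^2\geq\Ex|\V Y-\V Y'|^2=\sum_j\Ex\,W(\alpha_j,\alpha_j').
\]
The chain rule gives
\[
\ln\bnu(A)=H_{\bnu}(\xi)=\sum_j\Ex\,H_{\nu_j}(\alpha_j)=\sum_j\Ex\,H_{\nu_j}(\alpha_j').
\]
These conditional entropies are bounded above because $A$ is compact. Applying Lemma~\ref{lem:uncrossing} to each pair $(\alpha_j,\alpha_j')$, we obtain \eqref{eq:diametric}.

For sharpness, fix $\eta>0$ and a compactly supported $\alpha$ with $H_\nu(\alpha)$ finite. Let $A_n$ be the set of points of $(\supp\alpha)^n$ whose empirical quantile function is within $\eta$ of $Q_\alpha$ in $L^2(0,1)$. This set is compact and $\alpha^{\otimes n}(A_n)\to1$. By the classical AEP, $\nu^{\otimes n}(A_n)\geq\e^{n(H_\nu(\alpha)-\eta)}$ for large $n$. If $\V z,\V z'\in A_n$ have empirical measures $\beta,\beta'$, then
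\[
\frac1n|\V z-\V z'|^2\leq W(\beta,\beta')\leq\big(\sqrt{W(\alpha)}+2\eta\big)^2.
\]
Letting $\eta\to0$ and optimizing over $\alpha$ gives $\liminf_n\frac1n\Phi^*(\nu^{\times n})\geq\Psi(\nu)$.
\end{IEEEproof}

The constant $\pi/4$ can be replaced by any positive number after a dilation. For the counting measure on two points, \eqref{eq:diametric} is the exponential form of Kleitman's theorem. For the Lebesgue measure it gives the Euclidean isodiametric inequality up to the factor $\kappa_n$.

\subsection{Comparison with the generalized entropy}

\begin{lemma}\label{lem:nested}
Let $\nu$ be a nonzero Radon measure on $\Rr$ such that $\nu(A)\leq a\,\zeta_s(A)$ for all compact $A$. Then $\Psi(\nu)\leq\ln a$. If moreover $\nu\in\Reg(s,L)$ with $0<s<1$, then $\Psi(\nu)\leq\ln a-c(s,L)$ for a constant $c(s,L)>0$.
\end{lemma}
\begin{IEEEproof}
Fix $\alpha$. The intervals $[Q_\alpha(u),Q_\alpha(1-u)]$, for $0<u\leq\frac12$, are nested. Let $I_t$ be the closure of the union of those whose length is at most $2t$. Then $I_t$ is an interval of length at most $2t$ that increases with $t$. The function $R(z)=\inf\{t:z\in I_t\}$ satisfies $4\int R^2\dd\alpha\leq W(\alpha)$. By Jensen's inequality,
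\begin{equation}\label{eq:nested}
H_\nu(\alpha)-\frac\pi4W(\alpha)\leq\ln\int\e^{-\pi R^2}\dd\nu
\leq\ln\int_0^\infty a\,w_s\Big(\frac{\ell(t)}2\Big)^s\,2\pi t\,\e^{-\pi t^2}\dd t,
\end{equation}
where $\ell(t)=\diam(I_t\cap\supp\nu)\leq2t$. The first claim follows from \eqref{eq:gauss}.

Suppose now that $\nu\in\Reg(s,L)$ with $0<s<1$. There is an $\eta=\eta(s,L)\in(0,\frac14)$ such that every interval of length $\frac12$ contains an open interval of length $4\eta$ that misses $\supp\nu$. Indeed, an interval without such a gap contains $\lfloor1/(16\eta)\rfloor$ disjoint balls of radius $\eta$ centered on the support. By \eqref{eq:regular} this forces $\lfloor1/(16\eta)\rfloor\,\eta^s\leq\e^{2L}$, which is false for small $\eta$.

We claim that $\ell(t_0)\leq2t_0-2\eta$ for some $t_0\in[1,2]$. Otherwise $2t-2\eta<\ell(t)\leq2t$ on $[1,2]$. Then the jumps of $\ell$ on this interval are at most $2\eta$, and $\ell(2)-\ell(1)>1$. So one of the two extreme points of $I_t\cap\supp\nu$ moves by more than $\frac12$. It moves monotonically within $\supp\nu$, so it must jump over a gap of length $4\eta$. This is a contradiction.

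Since $\ell$ is nondecreasing, $\ell(t)\leq2t-\eta$ on $[t_0-\eta/2,t_0]$. The last integral in \eqref{eq:nested} is therefore smaller than $a$ by a factor that depends only on $s$ and $L$.
\end{IEEEproof}

\begin{theorem}\label{thm:converse-line}
Let $\rho$ be a quasi-stratified measure on $\Rr$. Then $h(\rho)\geq H_\mu(\rho)$. Equality holds if and only if $\rho$ is a mixture of a discrete measure and an absolutely continuous one.
\end{theorem}
\begin{IEEEproof}
Put $c(x)=c(s(x),\lceil L(x)\rceil)$ if $0<s(x)<1$, and $c(x)=0$ otherwise. We may take $c\leq1$. By Lemma~\ref{lem:tangent}, inequality \eqref{eq:isodiam-tangent} for $n=1$, and Lemma~\ref{lem:nested}, almost every $x$ satisfies
\[
\Psi(\nu)\leq\ln f(x)-c(x)\qquad\text{for all }\nu\in\Tan(x).
\]
Theorem~\ref{thm:diametric} and \eqref{eq:density} then give
\[
\ln f_n(\V x)\leq\ln\kappa_{s(\V x)}+\sum_{j=1}^n\big(\ln f(x_j)-c(x_j)\big).
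\]
Hence $h(\rho)\geq H_\mu(\rho)+\Ex\,c(X_1)$.

If $h(\rho)=H_\mu(\rho)$, every $s_i$ must be $0$ or $1$. The part of $\rho$ with exponent $0$ is discrete, and the part with exponent $1$ is absolutely continuous with respect to $\Haus^1=\lambda$. Conversely, such a mixture is stratified, and equality follows from Theorem~\ref{thm:AEP}.
\end{IEEEproof}

\subsection{Self-similar strata}

Let $K\subset\Rr$ be the attractor of finitely many contracting similarities that satisfy the open set condition, and suppose that its dimension $s$ lies in $(0,1)$. For a word $v$, let $S_v$ be the corresponding composition and $r_v>0$ its ratio. The natural measure $\sigma=\Haus^s|_K/\Haus^s(K)$ is Ahlfors $s$-regular, and $\sigma\geq r_v^s(S_v)_*\sigma$ for every $v$ \cite{Hutchinson}. Define
\begin{equation}
h_K=\inf_\alpha\Big\{D(\alpha\|\sigma)+\frac s2\ln\frac{\pi\e\,W(\alpha)}{2s}\Big\},
\end{equation}
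where $\alpha$ runs over the probability measures with $D(\alpha\|\sigma)=-H_\sigma(\alpha)$ finite.

Let $\sigma_b$ be $b^s$ times the image of $\sigma$ under $x\mapsto bx$. Maximizing first in $b$, we find
\begin{equation}\label{eq:hK}
\sup_{b>0}\Psi(\sigma_b)=\sup_\alpha\,\sup_{b>0}\Big\{H_\sigma(\alpha)+s\ln b-\frac\pi4b^2W(\alpha)\Big\}=-h_K.
\end{equation}
In particular $h_K$ is finite, by Lemma~\ref{lem:nested} and Ahlfors regularity.

\begin{theorem}\label{thm:self-similar}
Let $K$ and $\sigma$ be as above, and let $\rho=q_d\rho_d+q_a\rho_a+q_K\rho_K$ be a convex combination of probability measures on $\Rr$. Suppose that $\rho_d$ is discrete, $\rho_a\ll\lambda$, $\rho_K\ll\sigma$, and the three entropies below are finite. Then $\rho$ is quasi-stratified and
\begin{equation}
h(\rho)=H_\#(q_d,q_a,q_K)+q_dH_\#(\rho_d)+q_aH_\lambda(\rho_a)+q_K\big(H_\sigma(\rho_K)+h_K\big).
\end{equation}
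\end{theorem}
\begin{IEEEproof}
The counting measure on the atoms of $\rho$, the measure $\lambda$, and the measure $\sigma$ are mutually singular. Let $p$ be the density of $\rho$ with respect to their sum. By the chain rule of \cite{Vigneaux}, we have to prove that $h(\rho)=-\Ex\ln p(X_1)+q_Kh_K$.

By differentiation, at almost every $x$ the measure $\rho$ agrees on $B(x,r)$ with $p(x)\delta_x$, $p(x)\lambda$ or $p(x)\sigma$, up to an error of total variation $o(1)$, $o(r)$ or $o(r^s)$ respectively. Thus $\rho$ is quasi-stratified. Its tangent tuples have the form $(p(x_j)\nu_j)_j$, where $\nu_j$ is $\delta_0$, $\lambda$, or a limit of blow-ups of $\sigma$.

Let $m$ and $m'$ be the numbers of letters of $\V x$ that come from $\rho_K$ and $\rho_a$. We claim that, almost everywhere,
\begin{equation}\label{eq:sandwich}
\sup_{b>0}\Phi^*(\sigma_b^{\times m})-\ln\kappa_{m'}
\ \leq\ \ln f_n(\V x)-\ln\kappa_{s(\V x)}-\sum_j\ln p(x_j)\ \leq\ -m\,h_K.
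\end{equation}
This implies the theorem. Indeed, $m/n\to q_K$, and the first supremum is $-mh_K+o(m)$ by \eqref{eq:hK} and Theorem~\ref{thm:diametric}.

For the upper bound, note that every blow-up of $\sigma$ is a translate of some $\sigma_b$. Also $\Psi(\delta_0)=0$ and, by Lemma~\ref{lem:nested}, $\Psi(\lambda)\leq0$. Apply \eqref{eq:diametric} and \eqref{eq:hK} at each scale, pass to the limit by lower semicontinuity of $\Phi^*$, and use \eqref{eq:density}.

For the lower bound, we need copies of $\sigma$ of nearly the same size in all $m$ fractal coordinates. Say that a measure \emph{contains} $\sigma_b$ if it dominates an isometric image of $\sigma_b$. Then $\sigma_b$ contains $\sigma_{br_v}$ for every word $v$.

Take scales $t_l\to0$. For each fractal coordinate $j$, choose a word $v(j,l)$ with $x_j\in S_{v(j,l)}(K)$ and $r_{\min}t_l\leq r_{v(j,l)}\leq t_l$, where $r_{\min}$ is the least ratio of the generating maps. Along a subsequence, the blow-ups converge and $r_{v(j,l)}/t_l\to a_j>0$. The limit $\nu_j$ then contains $\sigma_{a_j}$. For any fixed $l$, it therefore also contains $\sigma_{b_j}$ with
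\[
b_j=a_j\prod_{i\neq j}r_{v(i,l)}=\frac{a_j\,t_l}{r_{v(j,l)}}\cdot\frac1{t_l}\prod_ir_{v(i,l)},
\]
where $i$ runs over the fractal coordinates. The first factor tends to one as $l\to\infty$, and the rest does not depend on $j$. Given $b,\eta>0$, we can thus take $l$ large and rescale the whole tangent tuple so that $b\leq b_j\leq(1+\eta)b$ for all $j$.

Any compact $A\subset\Rr^m$ can now be moved, coordinate by coordinate, to a set of diameter at most $(1+\eta)\diam A$ whose measure under the product of these $\nu_j$ is at least $\sigma_b^{\otimes m}(A)$. In the Lebesgue coordinates, a ball gives $\Phi^*(\lambda^{\times m'})\geq-\ln\kappa_{m'}$. Superadditivity of $\Phi^*$ and \eqref{eq:density} yield the lower bound in \eqref{eq:sandwich} as $\eta\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:powers}
Let $K\subset\Rr$ be self-similar, with the open set condition and dimension $0<s<1$. Then $\Haus^{ns}(K^n)\geq\e^{nh_K}/\kappa_{ns}$ for every $n$, and
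\[
\lim_{n\to\infty}\frac1n\ln\Haus^{ns}(K^n)=h_K>\ln\Haus^s(K).
\]
\end{corollary}
\begin{IEEEproof}
Take $\rho=\sigma$. The only stratum is $K^n$, so $\Haus^{ns}(K^n)=\int f_n^{-1}\dd\sigma^{\otimes n}$. Now use \eqref{eq:sandwich} with $m=n$ and $p=1$. The strict inequality is Theorem~\ref{thm:converse-line}, because $H_\mu(\sigma)=\ln\Haus^s(K)$.
\end{IEEEproof}

\begin{example}
In fractal geometry one usually takes $(\diam A)^{ns}$ as the gauge. With that convention, Corollary~\ref{cor:powers} says that the measure of $K^n$ is
\[
n^{ns/2}\,(\gamma_K+o(1))^n,\qquad\gamma_K=\inf_\alpha\,\e^{D(\alpha\|\sigma)}\,W(\alpha)^{s/2},
\]
and is never less than $n^{ns/2}\gamma_K^n$. For the middle-third Cantor set, $\sigma$ is symmetric with variance $1/8$. Hence $W(\sigma)=1/2$ and $\gamma_K\leq2^{-s/2}<0.81$. The natural covering by cubes, which gives $n^{ns/2}$, is thus exponentially far from optimal.
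\end{example}

\section{Small balls and R\'enyi's dimensional entropy}\label{sec:balls}

We return to $\Rr^d$. For a stratified measure, $f_n$ can be read off from the probabilities of small balls. In general we measure the discrepancy by
\begin{equation}
D_n=\ln f_n(\V X)-\ln\lowd_{s(\V X)}(\rho^{\otimes n},\V X)\geq0.
\end{equation}
By Theorem~\ref{thm:AEP}, the lower densities satisfy an AEP with exponent $h(\rho)$ exactly when $D_n/n\to0$ in probability.

\begin{definition}
A measure is \emph{flat} if it is a positive multiple of $\Haus^m|_V$ for an $m$-dimensional linear subspace $V$. We say that $\rho$ is \emph{flat in probability} if every sequence $r_l\to0$ has a subsequence along which, for $\rho$-almost every $x$, all limit points of $\rho_{x,r_l}$ are flat.
\end{definition}

By Lemma~\ref{lem:tangent}, this property forces every $s_i$ to be an integer.

\subsection{Gaussian densities}

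Gaussian windows factor over coordinates, which balls do not. We therefore introduce
\[
g(x,r)=r^{-s(x)}\!\int\e^{-\pi|x-y|^2/r^2}\dd\rho(y),\qquad
g^*(x,r)=r^{-s(x)}\max_{z\in B(x,r)}\int\e^{-\pi|z-y|^2/r^2}\dd\rho(y).
\]
For $\nu\in\Reg(s,L)$, we also put $G_\nu(z,t)=t^{-s}\int\e^{-\pi|z-y|^2/t^2}\dd\nu(y)$. One has $\rho_{x,r}(B(0,R))\leq C(x)R^{s(x)}$ for all $r$ and $R$. Hence, when blow-ups converge, their Gaussian integrals converge locally uniformly in the center.

\begin{lemma}\label{lem:gaussian}
For $\rho^{\otimes n}$-almost every $\V x$,
\[
\ln\lowd_{s(\V x)}(\rho^{\otimes n},\V x)\leq\liminf_{r\to0}\sum_j\ln g(x_j,r)\leq\limsup_{r\to0}\sum_j\ln g^*(x_j,r)\leq\ln f_n(\V x).
\]
\end{lemma}
\begin{IEEEproof}
Put $s=s(\V x)$. It suffices to consider sequences of scales along which the blow-ups converge to some $\bnu$. We have $\bnu(B(0,t))\geq\lowd_s(\rho^{\otimes n},\V x)\,w_st^s$ and, by \eqref{eq:isodiam-tangent}, $\bnu(B(\V z,t))\leq f_n(\V x)\,w_st^s$ for every $\V z$. Insert these bounds into \eqref{eq:gauss}, noting that $\int\e^{-\pi|\V z-\V y|^2}\dd\bnu(\V y)=\prod_jG_{\nu_j}(z_j,1)$.
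\end{IEEEproof}

The next lemma is a Gaussian form of the rigidity of symmetric measures. Its method is that of Marstrand \cite{Marstrand} and of Mattila and Preiss \cite{MattilaPreiss}.

\begin{lemma}\label{lem:flat}
Let $\nu\in\Reg(s,L)$, and suppose that $\nabla_zG_\nu(z,t)=0$ for all $z\in\supp\nu$ and all $t>0$. Then $\nu$ is flat.
\end{lemma}
\begin{IEEEproof}
Write $G=G_\nu$, and consider the positive semidefinite matrices
\[
C_t=\frac{2\pi}{t^{s+2}\,G(0,t)}\int yy^{\mathsf T}\e^{-\pi|y|^2/t^2}\dd\nu(y).
\]
Differentiation gives
\[
\nabla_z^2G(0,t)=\frac{2\pi}{t^2}\,G(0,t)\,(C_t-I),\qquad t\,\partial_t\ln G(0,t)=\tr C_t-s.
\]
Since $|\ln G(0,t)|\leq L$, there are $t_l\to\infty$ with $\tr C_{t_l}\to s$. Passing to a subsequence, we may assume that $C_{t_l}$ converges to a matrix $C_\infty$.

By \eqref{eq:regular}, the third derivatives of $G$ in $z$ are $O(t^{-3})$, uniformly in $z$. For $z\in\supp\nu$ the gradient vanishes at both $0$ and $z$, so $|(C_t-I)z|=O(|z|^2/t)$. Hence $C_\infty$ is the identity on the linear span $V$ of $\supp\nu$. It vanishes on $V^\perp$, because every $C_t$ does. Therefore $\dim V=\tr C_\infty=s$.

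If $s=0$ we are done. Otherwise \eqref{eq:regular} shows that $\nu$ has a bounded density with respect to $\Haus^s|_V$, so its support has positive measure in $V$. The gradient of $G(\cdot,t)$ is real analytic, hence it vanishes on all of $V$. Thus $G(\cdot,t)$ is constant on $V$. Letting $t\to0$, we see that the density is constant.
\end{IEEEproof}

\subsection{A converse in arbitrary dimension}

By Lemma~\ref{lem:gaussian} with $n=1$, the limit points of $\ln g(x,r)$ and $\ln g^*(x,r)$ lie in the interval $[\ln\lowd_{s(x)}(\rho,x),\ln f(x)]$. Let $u(x,r)\leq u^*(x,r)$ be their projections onto this interval. These functions are dominated by an integrable function of $x$, and they differ from $\ln g$ and $\ln g^*$ by $o(1)$ almost everywhere. Put
\begin{equation}
c(\rho)=\limsup_{r\to0}\Ex\big[u^*(X_1,r)-u(X_1,r)\big].
\end{equation}

\begin{proposition}\label{prop:gap}
If $c(\rho)=0$, then $\rho$ is flat in probability.
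\end{proposition}
\begin{IEEEproof}
The hypothesis implies that $g^*/g\to1$ in probability as $r\to0$. Given $r_l\to0$, pass to a subsequence such that $g^*(x,tr_l)/g(x,tr_l)\to1$ almost everywhere, for every rational $t>0$. By Egorov's theorem there are sets $F$, of measure arbitrarily close to one, on which the convergence is uniform for each such $t$.

Let $x\in F$ satisfy both conclusions of Lemma~\ref{lem:tangent}, and let $\nu$ be a limit point of $\rho_{x,r_l}$. Every $z\in\supp\nu$ is a limit of points $(x_l-x)/r_l$ with $x_l\in F$. The ratio $g^*/g$ does not involve the normalizing exponent. Passing to the limit in this ratio at the points $x_l$, we find that $z$ maximizes $G_\nu(\cdot,t)$ over $B(z,t)$. So $\nabla_zG_\nu(z,t)=0$ for rational $t$, and for all $t$ by continuity. Lemma~\ref{lem:flat} shows that $\nu$ is flat.
\end{IEEEproof}

\begin{theorem}\label{thm:balls}
Let $\rho$ be a quasi-stratified measure on $\Rr^d$.
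\begin{enumerate}
\item The measure $\rho$ is stratified if and only if $D_n\to0$ in probability. In that case $D_n=0$ almost surely for all $n$.
\item If $\rho$ is not flat in probability, and in particular if some $s_i$ is not an integer, there is a $c>0$ such that $\mathbb P(D_n\geq cn)\to1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $\rho$ is stratified, so is $\rho^{\otimes n}$ \cite{Vigneaux}. Its density then exists and equals $f_n$ almost everywhere, so $D_n=0$.

Conversely, suppose that $D_n\to0$ in probability. Let $\osc$ denote the difference between the upper and lower limits as $r\to0$; it is a seminorm. Put $v_j=\ln g(X_j,\cdot)$. By Lemma~\ref{lem:gaussian}, $\osc(v_1+\dots+v_n)\leq D_n$. Replacing $X_1$ by an independent copy $X_1'$ and subtracting, we bound $\osc(v_1-v_1')$ by a sum of two variables distributed as $D_n$. Hence it vanishes almost surely. It follows that
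\[
n\osc(v_1)=\osc(v_1+\dots+v_n)\leq D_n
\]
almost surely, and so $\osc(v_1)=0$.

Thus $g(x,r)$ converges to some $\theta(x)$ at almost every $x$, and each $\nu\in\Tan(x)$ satisfies $G_\nu(0,t)=\theta(x)$ for all $t$. By uniqueness of Laplace transforms, $\nu(B(0,R))=\theta(x)w_{s(x)}R^{s(x)}$ for all $R>0$. The lower and upper densities of $\rho$ therefore agree almost everywhere, and $\rho$ is stratified by the theorems of Marstrand and Preiss.

For the second part, Proposition~\ref{prop:gap} gives $c(\rho)>0$. Choose $r_l\to0$ along which the expectations defining $c(\rho)$ all exceed $\frac34c(\rho)$. Let $A_{n,l}$ be the event
\[
\sum_{j=1}^n\big(u^*(X_j,r_l)-u(X_j,r_l)\big)\geq\frac{n\,c(\rho)}2.
\]
The summands are dominated by a fixed integrable function, so the weak law of large numbers holds uniformly in $l$. That is, $\inf_l\mathbb P(A_{n,l})\to1$. The probability that $A_{n,l}$ occurs for infinitely many $l$ is at least this infimum. On that event, Lemma~\ref{lem:gaussian} gives $D_n\geq nc(\rho)/2$.
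\end{IEEEproof}

R\'enyi's dimensional entropy \cite{Renyi} is the finite part of the entropy of a fine cubic quantization. As observed in \cite{Vigneaux}, it depends on the position of the grid even for rectifiable measures. A rotation-invariant substitute is the limit, when it exists, of $H^G(r)=-\Ex\ln g(X_1,r)$.

\begin{corollary}
Let $\rho$ be quasi-stratified, and suppose that the variables $\ln g(X_1,r)$, $0<r\leq1$, are uniformly integrable. Then $\liminf_{r\to0}H^G(r)\geq h(\rho)$. If $\rho$ is stratified, then $H^G(r)\to h(\rho)$. Conversely, if $H^G(r)\to h(\rho)$, then all the $s_i$ are integers and $\rho$ is flat in probability.
\end{corollary}
\begin{IEEEproof}
Uniform integrability gives $H^G(r)=-\Ex\,u(X_1,r)+o(1)$. By Lemma~\ref{lem:gaussian} and Fatou's lemma, $n\limsup_r\Ex\,u^*(X_1,r)\leq\Ex\ln f_n(\V X)$. Theorem~\ref{thm:AEP} then yields $\limsup_r\Ex\,u^*(X_1,r)\leq-h(\rho)$. Consequently
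\[
\liminf_{r\to0}H^G(r)\geq h(\rho),\qquad\limsup_{r\to0}H^G(r)\geq h(\rho)+c(\rho),
\]
and the converse follows from Proposition~\ref{prop:gap}. For a stratified measure, $u=\ln f$ and $h(\rho)=H_\mu(\rho)$.
\end{IEEEproof}

\subsection{An unrectifiable source with bounded discrepancy}

In the first part of Theorem~\ref{thm:balls}, convergence to zero cannot be weakened to boundedness. The following graph is of a type introduced by Besicovitch (see \cite{Capdevila}). We arrange that distinct points eventually see its irregularities at different scales.

\begin{example}\label{ex:bounded}
List the half-open dyadic subintervals of $[0,1)$ as $I_1,I_2,\dots$ by nonincreasing length, and put $r_l=2^{-4^l}$. Then $I_l$ is a union of dyadic intervals of length $r_{l-1}$. Let $e_l(t)\in\{0,1\}$ be the parity of $\lfloor t/r_l\rfloor$, and define
\[
\varphi(t)=\sum_{l\geq1}r_l\,e_l(t)\,\mathbf 1_{I_l}(t).
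\]
Let $\rho$ be the image of the uniform law on $[0,1)$ under $t\mapsto x(t)=(t,\varphi(t))$.

The first $l$ terms of $\varphi$ are constant on dyadic intervals of length $r_l$, and the others add up to at most $2r_{l+1}$. Choosing $l$ with $r_{l+1}<r/4\leq r_l$, we obtain $r/4\leq\rho(B(x(t),r))\leq2r$ for small $r$. Thus $\rho$ is quasi-stratified with exponent one.

By the Borel--Cantelli lemma, almost every $t$ lies at distance at least $r_{l-1}/l^2$ from the ends of its dyadic interval of length $r_{l-1}$, for all large $l$. Put $\varrho_l=\sqrt{r_{l-1}r_l}$. For such $t$, the blow-ups at the scales $\varrho_l$ tend to the length measure on the horizontal axis. The same holds for arbitrary scales in $[\varrho_{l+1},\varrho_l]$, along those $l$ with $t\notin I_l$. On the other hand, $t\in I_l$ for infinitely many $l$, and for these $\rho(B(x(t),\frac34r_l))\leq r_l$ once $l$ is large. So the density exists almost nowhere, and $\rho$ is not stratified.

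If $t_1,\dots,t_n$ are distinct, at most one of them belongs to $I_l$ when $l$ is large. Almost surely, then, all but at most one of the entries of any tangent tuple are the length measure on a line. The remaining entry gives mass at least $r/4=w_1r/8$ to every ball $B(0,r)$. By Fubini's theorem, $\lowd_n(\rho^{\otimes n},\V X)\geq1/8$. Finally $f_n\leq1$, because the projection to the horizontal coordinates is $1$-Lipschitz and maps $\rho^{\otimes n}$ to the Lebesgue measure on $[0,1)^n$. Hence $D_n\leq\ln8$ for every $n$.
\end{example}

\section{Final remarks}

Three problems are left open.

The first is to find a single-letter formula for $h(\rho)$ for self-similar sources in $\Rr^d$ with $d\geq2$. Lemma~\ref{lem:uncrossing} depends on the order of the real line, and we have no substitute for it. For the same reason, we have not proved the inequality $h(\rho)\geq H_\mu(\rho)$ in higher dimensions.

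The second is to describe geometrically the sources with $D_n=o(n)$. By Theorem~\ref{thm:balls} and Example~\ref{ex:bounded}, this class is strictly larger than that of stratified measures of finite entropy, and all its members are flat in probability.

The third concerns sources outside Definition~\ref{def:quasi}, such as Cantor measures with biased digits. Their densities degenerate, so a finite volume exponent would presumably require gauge functions other than powers.

\appendices

\section{Proof of Lemma~\ref{lem:subsampling}}

Write $\Reg=\bigcup_{0\leq s\leq d}\Reg(s,L)$. Here $C$ denotes constants that depend only on $d$ and $L$. We show that $\Phi/n$ is, up to a small error, a continuous function of a type over a finite alphabet.

\emph{Step 1: restriction to a bounded window.} Let $\bnu\in\Reg^n$, and let $A\ni0$ be a compact set of diameter $\Delta$ with $\Delta^2\leq Cn$. By Lemma~\ref{lem:estimates}, such sets suffice to compute $\Phi(\bnu)$. Fix $0<\theta<1$. If $R\geq1$ is large enough in terms of $\theta$, $d$ and $L$, every point of $A$ has at most $\theta n$ coordinates outside $B(0,R)$.

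For $|J|\leq\theta n$, let $A_J$ be the projection of $A$ to the coordinates in $J^c$, intersected with $B(0,R)^{J^c}$. The sets $A_J\times\{|\V z_J|\leq\Delta\}$ cover $A$, and there are at most $(\e/\theta)^{\theta n}$ of them. By \eqref{eq:ball}, some $J$ satisfies
\[
\ln\bnu(A)\leq\ln\bnu_{J^c}(A_J)+Cn\theta\ln(\e/\theta).
\]
Put $A'=A_J\times B(0,1)^J$. This set contains the origin, lies in $B(0,R)^n$, and satisfies
\begin{equation}\label{eq:window}
\ln\bnu(A')\geq\ln\bnu(A)-Cn\theta\ln(\e/\theta),\qquad(\diam A')^2\leq\Delta^2+4\theta n.
\end{equation}

\emph{Step 2: a finite alphabet.} For each $\nu\in\Reg$, choose a maximal $\theta$-separated subset of $\supp\nu$. Partition the support into the corresponding Voronoi cells $V_a$. The cell $V_a$ lies in $B(a,\theta)$ and contains $B(a,\theta/3)\cap\supp\nu$, so $\theta^d/C\leq\nu(V_a)\leq C$. The cells with $|a|\leq R+1$ cover $B(0,R)\cap\supp\nu$, and their number is bounded in terms of $d$, $R$ and $\theta$.

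Define the \emph{label} of $\nu$ as the multiset of pairs
\[
\big(\lfloor a/\theta\rfloor,\ \lfloor\ln\nu(V_a)/\theta\rfloor\big),\qquad|a|\leq R+1,
\]
where the first floor is taken coordinatewise. Only finitely many labels occur, say $M$. If $\nu$ and $\nu'$ have the same label, their cells can be matched bijectively. Matched cells have masses within a factor $\e^\theta$ of each other, and their points are at distance at most $(2+\sqrt d)\theta$.

Suppose that $\nu_j$ and $\nu_j'$ have the same label for every $j$. Take the products of cells that meet $A'$, and replace them by the matching products. We obtain a set of $\bnu'$-measure at least $\e^{-n\theta}\bnu(A')$, contained in the closed neighborhood of $A'$ of radius $(2+\sqrt d)\theta\sqrt n$. This neighborhood contains the origin, and its squared diameter is at most $\Delta^2+C\theta n$. By \eqref{eq:window} and symmetry,
\[
|\Phi(\bnu)-\Phi(\bnu')|\leq Cn\theta\ln(\e/\theta).
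\]
We fix $\theta$ so that the right side is at most $\epsilon n/5$.

\emph{Step 3: types.} Choose one measure for each label. For $\V m\in\Nn^M$, let $\phi(\V m)$ be the value of $\Phi$ on a tuple in which the $i$th of these measures appears $m_i$ times. The function $\phi$ is superadditive, and $|\phi(\V m)|\leq C\|\V m\|_1$. By \eqref{eq:removal}, if $\V m'\leq\V m$, $\|\V m\|_1\leq n$ and $\|\V m-\V m'\|_1\leq\eta n$ with $0<\eta\leq1$, then
\begin{equation}\label{eq:modulus}
|\phi(\V m)-\phi(\V m')|\leq Cn\eta\ln(\e/\eta).
\end{equation}

For a probability vector $P$ on the labels, put $\phi_n(P)=\phi(\lfloor nP\rfloor)/n$. If $P$ is rational, $\phi_n(P)$ converges along the multiples of its denominator by Fekete's lemma, and hence along all $n$ by \eqref{eq:modulus}. Comparing two vectors with their coordinatewise minimum, we see from \eqref{eq:modulus} that the $\phi_n$ are asymptotically equicontinuous. They therefore converge uniformly to a continuous function $\phi_\infty$. Together with Step~2, this gives
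\begin{equation}\label{eq:type}
\Big|\frac{\Phi(\bnu)}n-\phi_\infty(P_{\bnu})\Big|\leq\frac{2\epsilon}5
\end{equation}
for all large $n$ and all $\bnu\in\Reg^n$, where $P_{\bnu}$ is the empirical distribution of the labels.

Finally, let $\bnu\in\Reg^N$ and let $J$ be a uniformly random subset of size $n$. The variance bound for sampling without replacement gives $\Ex\|P_{\bnu_J}-P_{\bnu}\|_1\leq\sqrt{M/n}$. Since $\phi_\infty$ is uniformly continuous, $\Ex\,\phi_\infty(P_{\bnu_J})\geq\phi_\infty(P_{\bnu})-\epsilon/5$ for large $n$, uniformly in $N\geq n$ and in $\bnu$. Applying \eqref{eq:type} to $\bnu$ and to each $\bnu_J$ completes the proof. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Csiszar} I.~Csisz\'ar, ``Generalized entropy and quantization problems,'' in \emph{Trans. Sixth Prague Conf. Information Theory, Statistical Decision Functions, Random Processes}, 1973.

\bibitem{Koliander} G.~Koliander, G.~Pichler, E.~Riegler, and F.~Hlawatsch, ``Entropy and source coding for integer-dimensional singular random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

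\bibitem{Vigneaux} J.~P. Vigneaux, ``Typicality for stratified measures,'' arXiv:2212.10809, 2022.

\bibitem{Renyi} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, 1959.

\bibitem{BesicovitchMoran} A.~S. Besicovitch and P.~A.~P. Moran, ``The measure of product and cylinder sets,'' \emph{J. London Math. Soc.}, vol.~20, 1945.

\bibitem{Marion} J.~Marion, ``Mesure de Hausdorff d'un fractal \`a similitude interne,'' \emph{Ann. Sci. Math. Qu\'ebec}, vol.~10, 1986.

\bibitem{AyerStrichartz} E.~Ayer and R.~S. Strichartz, ``Exact Hausdorff measure and intervals of maximum density for Cantor sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~351, 1999.

\bibitem{DengRaoWen} J.~Deng, H.~Rao, and Z.-Y. Wen, ``Hausdorff measure of Cartesian product of the ternary Cantor set,'' \emph{Fractals}, vol.~20, 2012.

\bibitem{GuoJones} S.~Guo and T.~Jones, ``Hausdorff measure of Cartesian product of Cantor sets,'' arXiv:2510.09701, 2025.

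\bibitem{KawabataDembo} T.~Kawabata and A.~Dembo, ``The rate-distortion dimension of sets and measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{WuVerdu} Y.~Wu and S.~Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{Riegler} E.~Riegler, H.~B\"olcskei, and G.~Koliander, ``Lossy compression of general random variables,'' arXiv:2111.12312, 2021.

\bibitem{Kleitman} D.~J. Kleitman, ``On a combinatorial conjecture of Erd\H{o}s,'' \emph{J. Combin. Theory}, vol.~1, 1966.

\bibitem{AhlswedeCaiZhang} R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Diametric theorems in sequence spaces,'' \emph{Combinatorica}, vol.~12, 1992.

\bibitem{AhlswedeKhachatrian} R.~Ahlswede and L.~H. Khachatrian, ``The diametric theorem in Hamming spaces---optimal anticodes,'' \emph{Adv. Appl. Math.}, vol.~20, 1998.

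\bibitem{Knothe} H.~Knothe, ``Contributions to the theory of convex bodies,'' \emph{Michigan Math. J.}, vol.~4, 1957.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{Talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{Marstrand} J.~M. Marstrand, ``The $(\varphi,s)$ regular subsets of $n$-space,'' \emph{Trans. Amer. Math. Soc.}, vol.~113, 1964.

\bibitem{Preiss} D.~Preiss, ``Geometry of measures in $\Rr^n$: Distribution, rectifiability, and densities,'' \emph{Ann. of Math.}, vol.~125, 1987.

\bibitem{SRT} X.~Saint~Raymond and C.~Tricot, ``Packing regularity of sets in $n$-space,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~103, 1988.

\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge Univ. Press, 1995.

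\bibitem{Falconer} K.~J. Falconer, \emph{The Geometry of Fractal Sets}. Cambridge Univ. Press, 1985.

\bibitem{Hutchinson} J.~E. Hutchinson, ``Fractals and self-similarity,'' \emph{Indiana Univ. Math. J.}, vol.~30, 1981.

\bibitem{MattilaPreiss} P.~Mattila and D.~Preiss, ``Rectifiable measures in $\Rr^n$ and existence of principal values for singular integrals,'' \emph{J. London Math. Soc.}, vol.~52, 1995.

\bibitem{Capdevila} J.~Capdevila, ``Besicovitch's example in higher dimensions: a purely unrectifiable set with large lower density,'' arXiv:2607.05206, 2026.

\end{thebibliography}

\end{document}
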